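\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf A Time-Averaging Proof of Convergence for Primal-Dual Gradient Flows of Distributed Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the convergence theorem of Bansode, Bahadure and Singh for the primal-dual flow of distributed support vector machines is revisited. The theorem is false as stated: the flow is unbounded on non-separable data and has periodic orbits on some separable data. Its conclusion is proved here for exactly those datasets on which it holds. It is then proved for all datasets, once a sign in the Lagrangian is corrected and a known penalty term is added. Both proofs rest on the fact that the primal and dual variables have the same mean square speed. They need no passivity decomposition, analysis of switching or invariance principle.
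\end{abstract}

\section{Introduction}
A support vector machine (SVM) obtains a linear classifier from a convex quadratic program \cite{cortes}. When the observations are spread over a network, each node can keep its own copy of the classifier, subject to agreement with its neighbors \cite{forero}. Bansode, Bahadure and Singh \cite{bbs} apply the Arrow-Hurwicz-Uzawa flow \cite{ahu} to this distributed problem. Their main result states that the flow converges to an optimal primal-dual solution, which is asymptotically stable \cite[Theorems III.7 and III.8]{bbs}. Their argument uses three passive subsystems, Krasovskii storage functions and a hybrid invariance principle. The difficulty is that the cost is strictly convex in the weights only, and not in the bias or the slack variables.

\subsection{Relevant Literature}
In \cite{cmc}, it is shown that the hybrid invariance principle does not apply to primal-dual flows in general, and convergence under strict convexity is derived from an invariance principle for Carath\'eodory systems. A treatment through monotone mappings is given in \cite{goebel}.

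Without strict convexity, two works are closest to this one. Holding and Lestas \cite{hl} show that the limiting dynamics is a flow of isometries, governed by a linear equation on the smallest face containing the equilibria. Hauswirth, Ortmann, Bolognani and D\"orfler \cite[Theorem 3]{hobd} prove convergence when a one-sided quadratic penalty is added. They assume strict complementary slackness, apply an invariance principle, and solve the dynamics on the zero-dissipation set. A different remedy, which doubles the state, is analyzed in \cite{ylm}, again by an invariance principle.

\subsection{Motivation and Contribution}
The proofs in \cite{hl,hobd,ylm} construct an invariant limit set for a discontinuous system and then identify the motions in it. The aim here is to avoid both steps by integrating along a single trajectory.

The theorem of \cite{bbs} cannot be proved as printed; Remark \ref{counter} gives a counterexample. The following is proved instead.
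\begin{enumerate}
\item The unmodified flow converges to an optimal solution from every initial state if and only if the SVM has a solution with zero slack and the data are not \emph{balanced}, an explicit symmetry defined below (Theorem \ref{orig}).
\item With one sign corrected and the penalty of \cite{hobd} added, the full conclusion holds for all data (Theorems \ref{aug} and \ref{stab}). The variables and the communication are unchanged, and strict complementarity is not assumed.
\end{enumerate}

The ingredients are classical. The squared distance is the Lyapunov function of \cite{ahu}. Identity \eqref{speed} is a projected form of the identity for the mixed potential of Brayton and Moser \cite{bm}. The passage from one limit point to convergence is Opial's argument \cite{opial}. Proposition \ref{means} is an elementary case of the ergodic behavior found in \cite{bb}, and it takes the place of the face reduction of \cite{hl}. Lemma \ref{diff} is an averaged form of Barbalat's lemma \cite{khalil}. All of these are proved below, and the contribution is their combination. Beyond basic analysis, only the existence of trajectories and standard facts on quadratic programs are quoted.

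Section \ref{prel} fixes the optimization problem. Sections \ref{lf} and \ref{pd} introduce the Lagrangians and their flows. Section \ref{avg} develops the averaging argument, Section \ref{main} proves the theorems, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prel}
\subsection{Distributed Support Vector Machines}
The nodes $j=1,\dots,m$ form a connected undirected graph with Laplacian $L$. Node $j$ holds observations $x_{ji}\in\mathbb{R}^d$ with labels $y_{ji}\in\{-1,+1\}$, $i=1,\dots,n_j$, a weight $w_j\in\mathbb{R}^d$ and a bias $b_j\in\mathbb{R}$. On stacked vectors such as $w$, $L$ acts as $L\otimes I_d$. Let $\kappa=mC>0$ be the weight of the slack variables, and let
\[
h_{ji}=1-\xi_{ji}-y_{ji}(w_j^Tx_{ji}+b_j).
\]
The problem of \cite{bbs} is
\begin{equation}\label{dist}
\begin{aligned}
\min~&\tfrac12\norm{w}^2+\kappa\one^T\xi\\
\mathrm{s.t.}~&h\le0,\quad \xi\ge0,\quad Lw=0,\quad Lb=0.
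\end{aligned}
\end{equation}
A feasible convex quadratic program that is bounded below has a solution, and its solutions are the primal parts of its Karush-Kuhn-Tucker (KKT) points. In particular, \eqref{dist} always has a KKT point.

\subsection{Separable and Balanced Data}
Fixing $\xi=0$ in \eqref{dist} gives the \emph{hard-margin problem}. The data are \emph{separable} if it is feasible.

Suppose that the data are separable and both labels occur. Then the hard-margin solution $w_j=w^\circ$, $b_j=b^\circ$ is unique. Indeed, $w^\circ$ is nonzero, and it is unique by strict convexity. Each label has an active constraint, since otherwise a small shift of the bias would make all constraints strict and $w^\circ$ could be shortened. This determines $b^\circ$. The margin set of node $j$ is
\[
M_j=\{i:\ y_{ji}(x_{ji}^Tw^\circ+b^\circ)=1\}.
\]
Such data are called \emph{balanced} if all of the following hold:
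\begin{itemize}
\item[(B1)] the sets $M_j$ have a common cardinality $r$;
\item[(B2)] $\sum_{i\in M_j}x_{ji}=0$ at every node $j$;
\item[(B3)] for every $j$ and $i\in M_j$, the constraint $h_{ji}\le0$ has a positive multiplier at some hard-margin KKT point.
\end{itemize}

\section{Problem Formulation}
\subsection{Lagrangian Formulation}\label{lf}
Let $p=(w,b,\xi)$ and $q=(\theta,\mu,\alpha,\beta)$ be the primal and dual variables, and let $z=(p,q)$. Define
\begin{align*}
\Lag_\pm={}&\tfrac12\norm{w}^2+\kappa\one^T\xi+\theta^Th\pm\mu^T\xi\\
&+\alpha^TLw+\beta^TLb+\tfrac12w^TLw+\tfrac12b^TLb.
\end{align*}
The Lagrangian of \cite{bbs} is $\Lag_+$, although the constraint $\xi\ge0$ calls for $\Lag_-$. With $g=(h,-\xi)$ and $g^+$ its componentwise positive part, the augmented Lagrangian is
\[
\Lag_a=\Lag_-+\tfrac12\norm{g^+}^2 .
\]

\subsection{Primal-dual dynamics}\label{pd}
Given a Lagrangian $\Lag$, let $F=(F_p,F_q)=(-\nabla_p\Lag,\nabla_q\Lag)$. Some coordinates are \emph{constrained} to be nonnegative, which defines the state space $K$. A free coordinate obeys $\dot z_k=F_k(z)$. A constrained one obeys $\dot z_k=[F_k(z)]^+_{z_k}$, where $[a]^+_c$ is $0$ if $c=0$ and $a<0$, and is $a$ otherwise.

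Trajectories are locally absolutely continuous and satisfy these equations almost everywhere. For a globally Lipschitz $F$ and a polyhedron $K$, as here, each initial state in $K$ has a unique trajectory on $[0,\infty)$ \cite[Theorem 2.5]{nz}.

Let $K^*$ be the cone of vectors that are nonnegative in the constrained coordinates and zero in the others. Along a trajectory, $\nu=\dot z-F(z)$ satisfies
\begin{equation}\label{comp}
z\in K,\qquad \nu\in K^*,\qquad z^T\nu=0.
\end{equation}
Since each $\dot z_k$ equals $F_k(z)$ or $0$, also
\begin{equation}\label{square}
\dot z_kF_k(z)=\dot z_k^2 .
\end{equation}
The equilibrium set $\Eq$ consists of the points $z$ for which \eqref{comp} holds with $\nu=-F(z)$.

\subsubsection{The original flow}
Taking $\Lag=\Lag_+$ with $\xi,\theta,\mu$ constrained gives the dynamics of \cite{bbs}:
\begin{equation}\label{flow}
\begin{aligned}
\dot w_j&=-w_j-(Lw)_j-(L\alpha)_j+\textstyle\sum_i\theta_{ji}y_{ji}x_{ji},\\
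\dot b_j&=-(Lb)_j-(L\beta)_j+\textstyle\sum_i\theta_{ji}y_{ji},\\
\dot\xi&=[\theta-\mu-\kappa\one]^+_\xi,\qquad \dot\theta=[h]^+_\theta,\\
\dot\mu&=\xi,\qquad\dot\alpha=Lw,\qquad\dot\beta=Lb.
\end{aligned}
\end{equation}
The projection on $\mu$ is inactive because $\xi\ge0$. A point is an equilibrium exactly when $\xi=0$, $\mu\ge(\theta-\kappa\one)^+$, and $(w,b,\theta,\alpha,\beta)$ is a hard-margin KKT point. Thus $\Eq\neq\emptyset$ if and only if the data are separable.

\subsubsection{The augmented flow}
Take $\Lag=\Lag_a$ with only $\theta,\mu$ constrained. In \eqref{flow}, $\theta$ is replaced by $\theta+h^+$ in the equations for $w$ and $b$, and the equations for $\xi$ and $\mu$ become
\[
\dot\xi=\theta+h^++\mu+(-\xi)^+-\kappa\one,\qquad \dot\mu=[-\xi]^+_\mu .
\]
All new terms are local to a node. At an equilibrium $g\le0$, so the penalty has zero gradient. Hence $\Eq$ is exactly the set of KKT points of \eqref{dist}, and is never empty.

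\begin{remark}\label{reading}
In constrained coordinates, the condition $\nabla\Lag=0$ of \cite{bbs} is read as the complementarity condition \eqref{comp}. Also, adding a common constant to all $\alpha_j$, or to all $\beta_j$, preserves $\Eq$. So no single equilibrium is attractive, and asymptotic stability must refer to the set $\Eq$. The signs $\alpha,\beta\ge0$ listed in \cite{bbs} can be arranged by such a shift. The flow cannot enforce them, as it conserves $\sum_j\alpha_j$ and $\sum_j\beta_j$.
\end{remark}

\subsection{Averaging based analysis of primal-dual dynamics}\label{avg}
In this subsection $\Eq\ne\emptyset$, and $z(t)$ is a trajectory of either flow. For bounded measurable functions of time, write
\[
f\approx\phi\quad\text{if}\quad\int_0^\tau\norm{f-\phi}\,dt=o(\tau)\ \text{ as }\tau\to\infty .
\]
By boundedness and the Cauchy-Schwarz inequality, squaring the integrand gives the same relation.

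\subsubsection{The distance to an equilibrium does not increase}
Fix $z^*\in\Eq$, let $\nu^*=-F(z^*)$, and set
\begin{align*}
D(z)&=-(z-z^*)^T(F(z)-F(z^*)),\\
\Phi(z,\nu)&=D(z)+\nu^Tz^*+z^T\nu^* .
\end{align*}
Since $(z^*)^T\nu^*=0$, arbitrary vectors $z,\nu$ satisfy
\begin{equation}\label{id}
(z-z^*)^T(F(z)+\nu)=z^T\nu-\Phi(z,\nu).
\end{equation}
The bilinear terms of the Lagrangian cancel in $D$, and $Lw^*=0$, $Lb^*=0$. For the original flow, $D$ therefore equals
\[
D_0=\norm{w-w^*}^2+w^TLw+b^TLb .
\]
For the augmented flow, $g^*=g(p^*)\le0$ gives
\[
D=D_0+(g-g^*)^Tg^+\ge D_0+\norm{g^+}^2 .
\]
In both cases $\Phi\ge D\ge0$ on $K\times K^*$.

\begin{proposition}\label{fejer}
The distance $\norm{z(t)-z^*}$ is nonincreasing, and $\int_0^\infty\Phi(z,\nu)\,dt<\infty$. The functions $z$ and $F(z)$ are bounded and Lipschitz in time, and $\nu$ is bounded. Moreover,
\begin{equation}\label{cons}
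w\approx w^*,\qquad\dot\alpha=Lw\approx0,\qquad\dot\beta=Lb\approx0,
\end{equation}
and $g^+\approx0$ for the augmented flow.
\end{proposition}
\begin{proof}
By \eqref{comp} and \eqref{id}, $\frac{d}{dt}\frac12\norm{z-z^*}^2=-\Phi(z,\nu)\le0$. So $\Phi$ is integrable and $z$ is bounded. The bounds on $F(z)$, $\dot z$ and $\nu$ follow because $F$ is Lipschitz and $|\dot z_k|\le|F_k(z)|$. The last assertions follow from $\int_0^\infty D\,dt<\infty$.
\end{proof}

\subsubsection{Primal and dual speeds agree on average}
\begin{proposition}\label{key}
If $\dot p\approx0$ or $\dot q\approx0$, then $z(t)$ converges to a point of $\Eq$.
\end{proposition}
\begin{proof}
By the chain rule and \eqref{square},
\begin{equation}\label{speed}
\frac{d}{dt}\Lag(z)=-F_p^T\dot p+F_q^T\dot q=\norm{\dot q}^2-\norm{\dot p}^2 .
\end{equation}
As $\Lag(z(t))$ is bounded, either hypothesis gives $\dot z\approx0$. So there are times $t_n\to\infty$ at which \eqref{comp} holds, with $\dot z(t_n)\to0$ and $z(t_n)$ tending to some $z^\infty$. Then $\nu(t_n)\to-F(z^\infty)$. The conditions \eqref{comp} are closed, so $z^\infty\in\Eq$. By Proposition \ref{fejer}, $\norm{z(t)-z^\infty}$ is nonincreasing, and it tends to zero along $t_n$.
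\end{proof}

These two propositions suffice for the augmented flow. The original flow requires two further observations.

\subsubsection{Time averages approach the equilibria}
\begin{proposition}\label{means}
Let $z_k$ be a constrained coordinate of the original flow. If $z_k$ vanishes on $\Eq$, then $z_k\approx0$. If $F_k$ vanishes on $\Eq$, then $\dot z_k\approx F_k(z)$.
\end{proposition}
\begin{proof}
Let $(\bar z,\bar\nu)\in K\times K^*$ be any limit point of the bounded averages $\frac1\tau\int_0^\tau(z,\nu)\,dt$ as $\tau\to\infty$. Since $F$ is affine and $z$ is bounded, averaging $\dot z=F(z)+\nu$ gives $F(\bar z)+\bar\nu=0$. Since $\Phi$ is convex and has finite integral, Jensen's inequality gives $\Phi(\bar z,\bar\nu)=0$. Now \eqref{id} yields $\bar z^T\bar\nu=0$, so $\bar z\in\Eq$. Under the respective hypotheses, the averages of $z_k$ or of $\nu_k$ therefore tend to zero. Both functions are nonnegative, which proves the claims.
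\end{proof}

\subsubsection{Averaged relations can be differentiated}
\begin{lemma}\label{diff}
Let $f,\phi$ be bounded Lipschitz functions with $f\approx0$. Then $\int_0^\tau\dot f^T\phi\,dt=o(\tau)$. If also $\dot f\approx\phi$, then $\phi\approx0$.
\end{lemma}
\begin{proof}
The integral equals $[f^T\phi]_0^\tau-\int_0^\tau f^T\dot\phi\,dt=o(\tau)$. If $\dot f\approx\phi$, it differs from $\int_0^\tau\norm{\phi}^2dt$ by $o(\tau)$.
\end{proof}

\subsection{Convergence and stability of the network dynamics}\label{main}
\begin{theorem}\label{orig}
Consider the original flow \eqref{flow}, and let both labels occur.
\begin{enumerate}
\item If the data are separable and not balanced, every trajectory converges to a point of $\Eq$.
\item If the data are balanced, there are periodic trajectories with nonconstant bias arbitrarily close to $\Eq$.
\item If the data are not separable, every trajectory is unbounded.
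\end{enumerate}
Hence all trajectories converge to points whose primal part solves \eqref{dist} if and only if \eqref{dist} has a solution with $\xi=0$ and the data are not balanced.
\end{theorem}
\begin{proof}
1) All equilibria have the same primal part $p^\circ$, given by $w_j=w^\circ$, $b_j=b^\circ$, $\xi=0$. Put $s=b_1-b^\circ$. By \eqref{cons} and connectivity, $w_j\approx w^\circ$ and $b_j\approx b^\circ+s$ for every $j$. On $\Eq$, $\theta_{ji}=0$ for $i\notin M_j$ and $h_{ji}=0$ for $i\in M_j$. So Proposition \ref{means} gives $\xi\approx0$ and
\begin{equation}\label{theta}
\begin{aligned}
\theta_{ji}&\approx0&&(i\notin M_j),\\
\dot\theta_{ji}&\approx h_{ji}\approx-y_{ji}s&&(i\in M_j).
\end{aligned}
\end{equation}
Define the bounded Lipschitz functions
\begin{align*}
u_j&=-w^\circ-(L\alpha)_j+\textstyle\sum_{i\in M_j}\theta_{ji}y_{ji}x_{ji},\\
v_j&=-(L\beta)_j+\textstyle\sum_{i\in M_j}\theta_{ji}y_{ji}.
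\end{align*}
From \eqref{flow}, \eqref{cons} and \eqref{theta},
\begin{align*}
\dot w_j&\approx u_j,&\dot u_j&\approx-s\textstyle\sum_{i\in M_j}x_{ji},\\
\dot b_j&\approx v_j,&\dot v_j&\approx-s\,|M_j|.
\end{align*}
Applying Lemma \ref{diff} twice to $b_j-b_l\approx0$, and twice to $w_j-w^\circ\approx0$, gives for all $j,l$
\[
s\,(|M_j|-|M_l|)\approx0,\qquad s\textstyle\sum_{i\in M_j}x_{ji}\approx0 .
\]
Thus $s\approx0$ if (B1) or (B2) fails. If (B3) fails, some $\theta_{ji}$ with $i\in M_j$ vanishes on $\Eq$. Then $\theta_{ji}\approx0$ by Proposition \ref{means}, and Lemma \ref{diff} with \eqref{theta} again gives $s\approx0$.

In every case $p\approx p^\circ$. By \eqref{square} and Lemma \ref{diff} with $f=p-p^\circ$ and $\phi=F_p(z)$,
\[
\int_0^\tau\norm{\dot p}^2dt=\int_0^\tau\dot p^TF_p(z)\,dt=o(\tau).
\]
Proposition \ref{key} gives convergence.

2) Averaging the KKT points in (B3) produces an equilibrium $z^*$ with $\theta^*_{ji}>0$ whenever $i\in M_j$. For small $a>0$, let
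\begin{equation}\label{orbit}
\begin{aligned}
b_j&=b^\circ+a\sqrt r\,\sin(\sqrt r\,t),\qquad\mu=\mu^*+a\one,\\
\theta_{ji}&=\theta^*_{ji}+a\,y_{ji}\cos(\sqrt r\,t)\qquad(i\in M_j),
\end{aligned}
\end{equation}
with all other coordinates as in $z^*$. Here $r\ge1$, since active constraints exist. The equation for $b$ holds by (B1), and that for $w$ by (B2). For $i\in M_j$, $\theta_{ji}>0$ and $\dot\theta_{ji}=-y_{ji}(b_j-b^\circ)=h_{ji}$. For $i\notin M_j$, $\theta_{ji}=0$ and $h_{ji}<0$. The equation for $\xi$ holds because $\xi=0$ and $\theta-\mu\le\theta^*-\mu^*\le\kappa\one$. The right-hand sides for $\mu,\alpha,\beta$ vanish. So \eqref{orbit} is a trajectory.

3) Along a bounded trajectory, average the relations $\dot\mu=\xi$, $\dot\alpha=Lw$, $\dot\beta=Lb$ and $\dot\theta\ge h$. Any limit point of the averages of $p$ satisfies $\xi=0$, $Lw=0$, $Lb=0$ and $h\le0$. So the data are separable.

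Finally, all trajectories converge only in case 1), and then $p(t)\to p^\circ$. The point $p^\circ$ solves \eqref{dist} exactly when \eqref{dist} has a solution with $\xi=0$.
\end{proof}

\begin{theorem}\label{aug}
For every dataset, every trajectory of the augmented flow converges to a KKT point of \eqref{dist}.
\end{theorem}
\begin{proof}
Let $\lambda=(\theta,\mu)$. Each $\dot\lambda_k$ equals $g_k$ or $0$, so $|\dot\lambda_k|\le2g_k^+-\dot\lambda_k$. Since $\lambda_k\ge0$ and $g^+\approx0$,
\[
\int_0^\tau|\dot\lambda_k|\,dt\le\lambda_k(0)+2\int_0^\tau g_k^+\,dt=o(\tau).
\]
Together with \eqref{cons}, this gives $\dot q\approx0$, and Proposition \ref{key} applies.
\end{proof}

\begin{theorem}\label{stab}
For the augmented flow, and for the original flow in case 1) of Theorem \ref{orig}, every equilibrium is Lyapunov stable and $\Eq$ is globally asymptotically stable.
\end{theorem}
\begin{proof}
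By Proposition \ref{fejer}, the distance to each equilibrium, and hence to $\Eq$, is nonincreasing. Theorems \ref{orig} and \ref{aug} give attractivity.
\end{proof}

\begin{remark}\label{counter}
For an explicit counterexample to \cite[Theorems III.7 and III.8]{bbs}, let $d=1$ and $\kappa=\frac12$, and let every node hold $(x,y)=(1,+1)$ and $(-1,-1)$. The point with $w_j=1$, $\theta_{ji}=\frac12$ and all other coordinates zero is optimal for \eqref{dist}. It satisfies the KKT conditions of \cite{bbs} literally, including $\nabla\Lag_+=0$, and strong duality and Slater's condition hold. Yet the data are balanced with $r=2$, and \eqref{orbit} is a trajectory with $b_j=a\sqrt2\sin(\sqrt2\,t)$ for every $0<a<\frac12$. The argument of \cite{bbs} uses $\dot b^TL\dot b\ge\lambda_2(L)\norm{\dot b}^2$, with $\lambda_2(L)$ the smallest positive eigenvalue of $L$. This fails when $\dot b$ is a nonzero multiple of $\one$, as on this orbit.
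\end{remark}

\begin{remark}
Correcting the sign alone is not enough. Suppose that, at a KKT point of \eqref{dist}, some node $j$ has $d+2$ observations with $\xi^*_{ji}>0$. For these, $\theta^*_{ji}=\kappa$ and $\mu^*_{ji}=h^*_{ji}=0$. Choose a small vector $c\ne0$, indexed by them, with $\sum_ic_iy_{ji}(x_{ji},1)=0$. Then $\theta_{ji}=\kappa+c_i\cos t$ and $\xi_{ji}=\xi^*_{ji}+c_i\sin t$, with all other coordinates fixed, is a periodic trajectory of the flow of $\Lag_-$.
\end{remark}

\begin{remark}
If only one label occurs, the original flow always converges to an optimal point. The data are then separable, and summing the equations for $b$ and $w$ over the nodes shows that $\theta$ and $w$, like $\xi$, vanish on $\Eq$. So all equilibria have zero cost. Proposition \ref{means} gives $\theta\approx0$ and $\dot\mu=\xi\approx0$. Lemma \ref{diff} with $f=\theta$ and $\phi=h$, together with \eqref{square}, gives $\dot\theta\approx0$. Thus $\dot q\approx0$, and convergence and stability follow as before.
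\end{remark}

\section{Conclusions}\label{concl}
The convergence theorem of \cite{bbs} does not hold for all data. When both labels occur, it holds exactly when the SVM has a solution with zero slack and the data are not balanced. For the sign-corrected and augmented flow it holds without restriction. In each case it suffices to show that one of the two velocities, primal or dual, vanishes on average. Identity \eqref{speed} then gives the same for the other, and monotonicity of the distance gives convergence.

\end{document}
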